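# Minimum Cost Transportation in Polylogarithmic Parallel Time Using Quadrangle Inequality and Planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The transportation problem with supplies written in binary is P-hard. We show that it can be solved exactly in $O(\log^2 n)$ parallel arithmetic steps, with polynomially many processors, when the sinks and sources are given in a cyclic order in which the costs obey the quadrangle inequality. The total supply may exceed the total demand. This covers staircase Monge arrays, convex polygons, and concave nondecreasing costs on a line.

The same bounds hold for uncapacitated networks without negative cycles that are embedded on a fixed surface, with all sinks and sources on a fixed number of faces. An example is geodesic transportation between boundary points of a polygon with a fixed number of holes. Next, we allow capacities on all edges and obtain these bounds for minimum cost flow in grids with a fixed number of rows.

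The algorithms are deterministic, and they place these problems in NC when the costs, supplies and capacities are binary integers. They rest on a structural result: in each setting, the optimal cost as a function of a fixed number of boundary supplies has only polynomially many vertices.

## 1 Introduction

In the *transportation problem*, sink $i$ must receive $d_i$ units, source $j$ can send at most $s_j$ units, and a unit sent from $j$ to $i$ costs $a[i,j]$. We seek the cheapest way to meet the demands. Throughout, $n$ denotes the size of the input, with each number counted once. There is no bound on the magnitudes of the numbers.

Maximum flow reduces to this problem and is P-complete [GSS82], so polylogarithmic parallel time can be expected only in special cases. For polynomially bounded integer data, minimum cost flow has a randomized algorithm of depth $\tilde O(\sqrt n)$ [BGJV25], and Sankowski [San18] showed that the planar case is in NC. For large numbers, NC algorithms find feasible flows in planar networks [MN95] and maximum flows in networks of bounded treewidth [HKNR98]. The closest result we know that allows both large costs and large supplies is the NC algorithm of Jain and Chandrasekharan [JC93] for series-parallel networks.

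Sequential algorithms have long exploited the *quadrangle inequality*. Place the sinks and sources on a circle, and let $a[i,j]=\infty$ denote a forbidden pair. The inequality requires that

$$a[i,j']+a[i',j]\le a[i,j]+a[i',j']\qquad\text{whenever the chords } ij \text{ and } i'j' \text{ cross.}\tag{1}$$

Forms of (1) are used in [Hof63, KL75, MS91, BY98, DSS12]. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABKKS95] treated excess supply for distances along a curve and for bitonic Monge arrays. They gave parallel bounds for both of their matching algorithms, but for neither of their transportation algorithms. They also singled out three harder settings: staircase Monge arrays and convex polygons, simple polygons, and Monge arrays with excess supply.

Our results are the following. Each algorithm takes $O(\log^2 n)$ arithmetic steps with polynomially many processors.

First, we solve the transportation problem under (1) alone, with arbitrary supplies and demands (Theorem 9). This gives an exact parallel algorithm in all three settings above. The plain Monge case can also be written as a series-parallel flow problem, so we claim no novelty for that case by itself.

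Next, we replace the circle by a fixed number of faces of an uncapacitated network, without negative cycles, on a fixed surface (Theorem 7). Such a network may have arbitrarily large treewidth. This includes boundary points of a polygon with a fixed number of holes, provided square roots are available (Corollary 8).

Finally, we solve minimum cost flow, with arbitrary capacities and convex piecewise linear costs, in a grid with a fixed number $k$ of rows (Theorem 13). An application is balanced rectilinear transportation among points on $k$ horizontal lines, as in a routing channel with $k$ tracks.

The difficulty in the first two results is the excess supply. In a balanced instance, the flow on an edge of an optimal forest is the net supply of a few boundary intervals, so it has polynomially many possible values. The dynamic program of Erickson, Monma and Veinott [EMV87] is built on this fact. With excess supply, the flow depends on which subset of the sources is used.

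We therefore compute, for each subproblem, its whole optimal cost as a function of the supplies at its boundary. In general such a function has exponentially many breakpoints, even in one variable [Zad73]. The version of this example in [DS19] is planar and has bounded treewidth. Our main work is to prove polynomial bounds in the settings above (Theorems 3 and 12).

We borrow subproblems indexed by intervals from [EMV87], and the composition of multiterminal summaries from [HKNR98]. The monotonicity used in Lemma 2 is a standard property of flows [GV85]. Section 5 uses the sign count from Cauchy's rigidity theorem and the Sauer–Shelah lemma [Sau72].

Our processor bounds are polynomials of high degree, and we do not improve any sequential running time. Three questions remain open: (i) whether the work under (1) can be made nearly linear; (ii) whether Theorem 13 extends to $k$-outerplanar networks; and (iii) whether the result for $k$ lines extends to Euclidean distance.

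## 2 Tables of corners

We use a CREW PRAM whose processors perform an arithmetic operation or a comparison on real numbers in one step.

To break ties, we number the edges and add $\varepsilon 2^i$ to the unit cost of edge $i$. For all small $\varepsilon>0$, no nonempty signed sum of the unit costs of distinct edges vanishes, and every such sum that was nonzero keeps its sign. Our algorithms only form and compare linear combinations of costs. Thus $\varepsilon$ can be kept symbolic, and the output is also optimal for the original costs.

A *problem with ports* has a polyhedron of solutions, a convex piecewise linear cost, and an affine map that assigns to each solution a *port vector* $y\in\mathbb R^t$. In all our problems the port vectors fill a polytope, possibly empty. Each such $y$ has a unique cheapest solution $S(y)$, whose cost we denote by $V(y)$. The function $V$ is convex and piecewise linear.

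Call $y$ a *corner* if $(y,V(y))$ is a vertex of the epigraph of $V$. Equivalently, $y$ is the only minimizer of $V(y)+\lambda\cdot y$ for some *price vector* $\lambda$. The *table* of the problem lists $y$, $V(y)$ and $S(y)$ for all corners $y$.

A *division* of a problem $\Pi$ consists of problems $\Pi_1,\dots,\Pi_s$ and linear constraints on their port vectors. We require that any solutions of the $\Pi_i$ that satisfy the constraints add up to a solution of $\Pi$. Its cost must be the sum of their costs, and its port vector must be a given affine function of theirs. A list of divisions is *complete* if every $S(y)$ is such a sum for some division in the list.

**Lemma 1** *Suppose we are given a complete list of divisions of $\Pi$ and the tables of their parts, of total size $M$. Suppose the numbers of ports, and the numbers of parts and constraints in each division, are bounded by a constant. Then the table of $\Pi$ can be computed in $O(\log M)$ steps with $M^{O(1)}$ processors.*

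**Proof:** Let $t$ bound the number of ports. By Carathéodory's theorem, every point on the graph of the optimal cost of a part is a convex combination of at most $t+2$ entries of its table.

Consider every division, and every choice of at most $t+2$ entries from the table of each part. The convex coefficients that satisfy the constraints form a polytope with a description of constant size. Each of its vertices gives a solution of $\Pi$, and hence a pair (port vector, cost). Let $Z$ be the set of all these pairs, with duplicates removed.

The set $Z$ lies in the epigraph of $V$. Conversely, when $S(y)$ is written as a sum, each summand is optimal for its own port vector, so $(y,V(y))$ lies in the convex hull of $Z$. Hence the epigraph consists of the points on or above this hull.

A point of $Z$ is therefore a vertex of the epigraph unless it lies on or vertically above a convex combination of at most $t+2$ other points of $Z$. Each such test is a linear program of constant size. We run all tests at once and compact the surviving entries. ■

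The convex coefficients in this proof do not depend on the costs. In our problems $S(y)$, for a corner $y$, is a vertex of a flow polyhedron. For integer data it is therefore integral, and all table entries have polynomial length. Consequently, $O(\log n)$ rounds of Lemma 1 on tables of polynomial size form an NC computation.

## 3 Transportation problem in ordered networks

### 3.1 Preliminaries and notations

In this section a *network* is a directed graph with uncapacitated arcs, real arc costs, and no negative cycle. It has a list of distinct *terminals* $v_1,\dots,v_N$, each with a bounded interval $[\ell_v,h_v]$. A nonnegative flow is feasible if the net outflow of each terminal lies in its interval and the net outflow of every other vertex is zero. A source has the interval $[0,s_j]$, and a sink has $[-d_i,-d_i]$.

A tree on the vertex set is *$r$-ordered* if it has maximum degree at most three and each of its edges separates at most $r$ of the pairs $(v_i,v_{i+1})$. Its edges need not be arcs.

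The network is *$r$-ordered*, for $r\ge1$, if the following holds. Whenever a flow is cheapest among the flows with the same net outflows, and its support is a forest, that support is contained in an $r$-ordered tree. The perturbation preserves this property, since a flow with no negative residual cycle after the perturbation had none before.

A *subproblem* is given by a set $X$ of terminals and a set $P$ of at most 12 vertices, called *ports*, each with a bounded interval of its own. The members of $X$ and of $P$ are the *sites*. A vertex in both sets counts as two sites.

A solution gives each site a supply in its interval. It also gives a flow in the *whole* network, whose net outflow at each vertex is the total supply of the sites there. The port vector lists the supplies of the ports.

We use the usual conformal decomposition. The difference of two solutions is a sum of cycles, and of paths from a site whose supply rises to a site whose supply falls. Each piece agrees in sign with the difference on every arc. Any one piece can be added to the first solution, or subtracted from the second, without losing feasibility.

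In particular, $S(y)$ is unique, since a piece of the difference of two optima would have cost zero. Its support is a forest, since flow can be pushed in either direction around a cycle of the support.

Call a site *free* in a solution if its supply lies strictly inside its interval. If $y$ is a corner, then

$$\text{no component of the support of } S(y) \text{ contains two free sites.}\tag{2}$$

Here isolated vertices count as components. Indeed, flow could be pushed in either direction between two such sites, whereas $S(y)$ is the unique minimizer of a linear function.

### 3.2 Counting the corners

Fix an $r$-ordered network. At most $2N^r$ sets of terminals separate at most $r$ consecutive pairs. Intersect such a set with $X$ and add any subset of $P$. We call the resulting set of sites a *side*. There are at most $\beta=2^{13}N^r$ sides, and each edge of an $r$-ordered tree splits the sites into two sides.

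Call a port *open* if its interval is not a single point. Let $K(t)$ be the maximum number of corners of a subproblem with at most $t$ open ports. Clearly $K(0)=1$.

**Lemma 2** $K(1)=O(\beta)$.

**Proof:** Let $p$ be the open port and let $y$ be its supply. Suppose $y<y'$, and decompose $S(y')-S(y)$ conformally. If some piece is not a path starting at $p$, add it to $S(y)$ and subtract it from $S(y')$. This preserves both port vectors and the sum of the two costs, contradicting uniqueness. Hence the supply of every other site is a nonincreasing function of $y$.

Let $x_v$ be the supply of terminal $v$ in $S(y)$. The *signature* of $y$ records

1. the signs of $x_v-\ell_v$ and $x_v-h_v$, for each $v\in X$; and
2. the sign of the total supply of each side that does not contain $p$.

Each sign is monotone in $y$ and changes at most twice. Thus there are at most $2(2N+\beta)+1$ signatures.

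At most two corners have $p$ at an end of its interval. Let $y$ be any other corner, and let $y'$ have the same signature. We show that $y'=y$.

Take an $r$-ordered tree containing the support of $S(y)$, and let $C$ be the component of the support that contains $p$. Each tree edge leaving $C$ carries no flow, so the side beyond it has total supply zero in $S(y)$. By the signature, it also has total supply zero in $S(y')$. These sides partition the sites outside $C$. Hence the sites of $C$ have total supply zero in both solutions.

By (2), no site of $C$ other than $p$ is free in $S(y)$. Each of these sites is a port with a fixed supply or a terminal whose supply is determined by the signature. It therefore has the same supply in $S(y')$, and so $y'=y$. ■

**Theorem 3** *Every subproblem of an $r$-ordered network has $n^{O(r)}$ corners.*

**Proof:** Consider a corner $y$ of a subproblem with $t\ge2$ open ports, and let $\lambda$ be a price vector for it.

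**Case 1:** Some open port is not free. Fix its supply at that end of its interval. Then $y$ is a corner of a subproblem with $t-1$ open ports. There are at most $2tK(t-1)$ such corners.

**Case 2:** All open ports are free. Take an $r$-ordered tree containing the support of $S(y)$. By (2), the tree path between two open ports has an edge without flow. This edge splits the sites into two sides, each containing an open port. It also splits $S(y)$ into solutions of the two subproblems defined by these sides.

Since arcs have no capacities, any two solutions of these subproblems add up to a solution of the original one. Therefore each part of $S(y)$ is the unique minimizer of the priced cost in its own subproblem, and its port vector is a corner there.

Together the cases give

$$K(t)\le 2tK(t-1)+\beta\max_{0<i<t}K(i)K(t-i).$$

By Lemma 2 and induction, $K(t)=O(\beta^{2t-1})$ for $1\le t\le12$. ■

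### 3.3 The algorithm

A *leader* of a set $X$ of terminals is a terminal $v_i\in X$ with $i=1$ or $v_{i-1}\notin X$. Define

$$h=\lceil\log_{4/3}N\rceil,\qquad U_h=1+\sum_v(|\ell_v|+|h_v|),\qquad U_{i-1}=40\,U_i .$$

A subproblem has *level* $i$ if $|X|\le(4/3)^i$, the set $X$ has at most $12r$ leaders, and every port has the interval $[-U_i,U_i]$. Each level has $n^{O(r)}$ subproblems.

For a subproblem $(X,P)$ of level $i\ge1$ we use the following divisions. Choose at most eight subproblems of level $i-1$ whose terminal sets partition $X$. At each vertex, add up the supplies of their ports. Require the sum to be zero outside $P$ and to lie in $[-U_i,U_i]$ on $P$, where it defines the port vector. There are $n^{O(r)}$ such divisions.

**Lemma 4** *This list of divisions is complete.*

**Proof:** Suppose a tree of maximum degree three has $q\ge2$ marked vertices. Then some edge leaves at most $3q/4$ marks on each side. To find it, take a vertex all of whose branches have at most $q/2$ marks. Its heaviest branch has at least $\lceil(q-1)/3\rceil\ge q/4$ marks, and we cut that branch off.

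Take an $r$-ordered tree containing the support of $S(y)$. Cut it in this way with $X$ marked. Cut each part with $P$ marked, and then cut each resulting part with the leaders of $X$ marked. A cut is skipped if its part has fewer than two marks.

We obtain at most eight parts, each incident with at most three cut edges. Each has at most $\max(1,3|X|/4)$ terminals of $X$, at most 9 ports, and at most $9r$ leaders of $X$.

A new leader of a part is separated from its predecessor by one of the cut edges incident with that part. Thus the part has at most $9r+3r$ leaders.

If a cut edge carries flow from $u$ to $v$, assign this flow to the part containing $u$. Make $v$ a port of both parts, with opposite supplies. Each part now has at most 12 ports.

No arc of the forest carries more than the sum of the absolute supplies, which is at most $13U_i$. Hence each port supply has absolute value at most $U_i+3\cdot13U_i=U_{i-1}$. The parts are therefore solutions of subproblems of level $i-1$, and they add up to $S(y)$. ■

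**Ordered-network algorithm:**

**Step 1:** Compute shortest paths between all pairs of vertices by repeated $(\min,+)$ squaring.

**Step 2:** Compute the tables of level 0. Such a subproblem has at most 13 sites, and $S(y)$ is a sum of flows along shortest paths between them. The supplies and the path amounts, the latter restricted to $[0,13U_0]$, range over a polytope of constant size. List its vertices and prune them as in Lemma 1.

**Step 3:** For $i=1,\dots,h$, compute all tables of level $i$ in parallel, using Lemmas 1 and 4.

**Step 4:** Take the table of level $h$ with all terminals and no ports. Output its only entry, or report infeasibility if it is empty.

By Theorem 3 every table has size $n^{O(r)}$. This proves the following.

**Theorem 5 (Complexity)** *For fixed $r$, a minimum cost feasible flow in an $r$-ordered network can be found in $O(\log^2n)$ steps with $n^{O(r)}$ processors. Its support is a forest. For integer data the flow is integral and the computation is in NC.*

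## 4 Transportation problem on faces and on a circle

### 4.1 Terminals on a few faces

**Lemma 6** *Let a connected graph of maximum degree three be cellularly embedded on a surface of Euler genus $\gamma$, with all terminals on $k$ faces. Assign each terminal to one of these faces, and list the terminals face by face along the boundary walks. Then every spanning tree of the graph is $(3k+2\gamma)$-ordered.*

**Proof:** A tree edge splits the vertices into two connected sets. Let $D$ be the subgraph of the dual formed by the edges between these sets. A face whose boundary walk changes sets $2a\ge2$ times is a vertex of degree $2a$ in $D$.

The complement of $D$ in the surface has two components. Euler's formula therefore gives $|V(D)|-|E(D)|+2\ge2-\gamma$. Equivalently, the sum of $a-1$ over the vertices of $D$ is at most $\gamma$.

The $k$ boundary walks thus change sets at most $2(k+\gamma)$ times in total. Passing from one face to the next in the list accounts for at most $k-1$ further separated pairs. ■

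**Theorem 7** *Fix $k$ and $\gamma$. Suppose an uncapacitated network without negative cycles is given with a cellular embedding of Euler genus $\gamma$, and with $k$ faces that contain all terminals. Then a minimum cost feasible flow can be found in $O(\log^2n)$ steps with $n^{O(k+\gamma)}$ processors. For integer data the problem is in NC.*

**Proof:** Replace each vertex of degree greater than three by a path, attaching its edges in their order around the vertex. Each path edge carries arcs of cost zero in both directions. The faces are preserved, and we place each terminal at a path vertex on its face. Every forest in the new graph extends to a spanning tree. Now apply Lemma 6 and Theorem 5. ■

A flow on a forest can be turned into shipments from sources to sinks within the same bounds. At each vertex, lay the incoming amounts and the supply end to end on an interval. Lay the outgoing amounts and the demand on the same interval. This tells each unit where to go next.

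Along the unique path from a given source to a given sink, the position of a unit is shifted by known offsets. The units that follow this path thus form an intersection of intervals. We find its length by prefix sums, maxima and minima.

**Corollary 8** *Let the sinks and sources lie on the boundary of a polygon with a fixed number of holes, and let the cost be geodesic distance in the polygon. If square roots take one step, the transportation problem can be solved exactly in $O(\log^2n)$ steps with polynomially many processors.*

**Proof:** Treat the given points as vertices of the polygon. Draw every segment between two vertices that lies in the closed polygon, and subdivide the segments where they meet. This gives a connected plane network of size $O(n^4)$, which can be built by sorting. Distances between the given points in this network are their geodesic distances. The holes and the exterior are faces, so Theorem 7 applies. ■

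### 4.2 The quadrangle inequality

**Theorem 9** *Suppose the sinks and sources are given in a cyclic order in which (1) holds. Then the transportation problem, with arbitrary supplies and demands, can be solved in $O(\log^2n)$ steps with polynomially many processors. For integer data the problem is in NC.*

**Proof:** Number the points $1,\dots,N$ around the circle. We may assume $N\ge3$.

We first make (1) strict by adding $\eta\,|u-v|(N-|u-v|)$ to the cost of each pair $u,v$. Here $\eta>0$ is a symbolic infinitesimal, and $\varepsilon$ is taken infinitely smaller than $\eta$. Suppose four points cut the circle into arcs of $A,B,C,D$ steps. The added cost of their crossing pairing exceeds that of their other two pairings by $2\eta AC$ and $2\eta BD$. Hence (1) is strict whenever its right side is finite.

For each point $u$, create a path with vertices $(u,u+1),(u,u+2),\dots,(u,u-1)$, with indices taken modulo $N$. Give it arcs of cost zero in both directions, and put the terminal of $u$ at $(u,u+1)$. For each allowed pair of a source $j$ and a sink $i$, add an arc from $(j,i)$ to $(i,j)$ with the cost of that pair.

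To draw this network, cut off each corner of a convex $N$-gon by a short segment. That segment is the path, and its vertices are the places where the chords meet it.

Consider a flow that is cheapest for its net outflows. It cannot use two crossing chords, since exchanging them would lower its cost. Extend the chords that it uses to a triangulation of the $N$-gon.

The chords and sides of this triangulation, together with the paths, form a connected plane graph of maximum degree three. Its terminals lie in order on the outer face. If the support of the flow is a forest, it extends to a spanning tree of this graph. By Lemma 6 the network is 3-ordered. Apply Theorem 5 and read the shipments from the chords. ■

Euclidean distances on a convex polygon, and geodesic distances on the boundary of a simple polygon, satisfy (1) by the triangle inequality. Costs $g(|x-x'|)$ on a line satisfy it when $g$ is concave and nondecreasing.

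In a *staircase Monge* array [AKPS97], row $i$ is finite exactly in columns $1,\dots,\varphi_i$, where $\varphi_1\ge\varphi_2\ge\cdots$. Moreover,

$$a[i_1,j_1]+a[i_2,j_2]\le a[i_1,j_2]+a[i_2,j_1]$$

whenever $i_1<i_2$, $j_1<j_2$, and all four entries are finite.

List the sources in decreasing order. Insert the sinks in increasing order, so that sink $i$ precedes exactly the sources $\varphi_i,\dots,1$. Two allowed chords cross only if their ends appear in the order $i_1,i_2,j_2,j_1$, with $i_1<i_2$ and $j_1<j_2$. All four entries are then finite, and (1) is the displayed inequality. Thus Theorem 9 covers staircase Monge arrays, and in particular Monge arrays.

## 5 Minimum cost flow on $k$ parallel lines

### 5.1 Preliminaries and notations

Consider a grid with a fixed number $k$ of rows. Each vertex has a prescribed net outflow. Each edge has a reference direction and carries a signed flow, whose cost is a convex piecewise linear function on a bounded closed interval. The ends of the interval count as breakpoints, and the interval $[0,0]$ models a missing edge.

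For $k\ge3$, the grid can be split into two connected parts in exponentially many ways. The count in Section 3 therefore does not apply.

Append an extra column, joined by edges with the interval $[0,0]$. For $i<j$, the problem $\Pi_{ij}$ has the horizontal edges between columns $i$ and $j$. It also has the vertical edges and the prescribed outflows of columns $i,\dots,j-1$. Its ports are the $2k$ vertices of columns $i$ and $j$, and each port receives an unrestricted additional supply.

The solution $S(y)$ is unique. Otherwise, take a general point on the segment between two optima. The edges on which they differ contain a cycle, and none of these edges is at a breakpoint. That cycle has marginal cost zero, which the perturbation excludes.

Join a new vertex $z$ to each port by a *port edge* that carries its supply. Draw the resulting graph $H$ on the sphere, with one face above the grid and one below it. All other edges are *ordinary*. A *corner flow* is a flow $S(y)$ in $H$, where $y$ is a corner. It is the unique optimum for suitable linear costs on the port edges.

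The *status* of an ordinary edge is the breakpoint, or the open linear piece, that contains its flow. The statuses of an edge are linearly ordered.

Distinct corner flows $f,f'$ differ in some status. Otherwise $f\pm\delta(f'-f)$ would be feasible for small $\delta$, with the cost linear between them. This would contradict the uniqueness of $f$.

We use the *medial graph* of $H$. It has a *crossing* on every edge, and a *link* for every two consecutive edges around a vertex. Its *regions* correspond to the vertices and faces of $H$. A crossing has four *angles*, which lie at the tail, head, left and right of its edge. Given a direction of the edge, we call the tail and left angles *positive* and the other two *negative*.

To *smooth* a crossing is to replace it, in a small neighborhood, by two disjoint arcs. The status decides how. At a breakpoint we join the two face angles, which corresponds to deleting the edge. Inside a linear piece we join the two vertex angles, which corresponds to contracting it.

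### 5.2 Comparing two optimal flows

Let $f,f'$ be corner flows. Smooth every ordinary crossing at which their statuses agree, and erase closed curves that have no crossings. Direct each remaining ordinary edge according to the sign of $f'-f$, which is nonzero there. Direct the port edges arbitrarily. We call the result the *difference diagram* of $f$ and $f'$.

**Lemma 10** *The difference diagram is connected. Around each of its regions, the signs of the angles change at most $16k-2$ times.*

**Proof:** Call an ordinary edge *rigid* if both flows are at the same breakpoint, *loose* if both are in the same open piece, and *moving* otherwise.

No cycle consists of loose edges and of moving edges traversed forward. If one did, we could add a small flow around it to $f$ and subtract the same flow from $f'$. By convexity the sum of the two priced costs would not increase. By uniqueness, both would increase.

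In particular, the loose edges form a forest. Delete the rigid edges, contract the loose ones, and drop isolated vertices. We obtain a plane graph $D$ whose medial graph is the difference diagram. The moving edges form no directed cycle in $D$, and $f'-f$ is a circulation in $D$.

A component without port edges would carry a circulation that is positive on all its edges, and would contain a directed cycle. Since all port edges meet at $z$, the graph $D$ is connected.

Let $D$ have $E$ edges. Then the diagram has $2E$ links and $E+2$ regions. Each link borders a vertex region and a face region, and it is a sign change for exactly one of them. It is a change for the vertex if one of its two edges enters that vertex and the other leaves it. Otherwise it is a change for the face.

A region without sign changes is either a vertex whose edges all enter or all leave, or a face with a directed boundary. By conservation and the absence of directed cycles, such a region touches a port edge. There are at most $8k$ of these regions, and every other region has at least two changes. Hence any one region has at most

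$$2E-2(E+1-8k)=16k-2$$

changes. ■

### 5.3 Counting the patterns

Let $\mathcal S$ be a family of corner flows. An *$\mathcal S$-diagram* is obtained from the medial graph of $H$ by smoothing some ordinary crossings at which all members of $\mathcal S$ have the same status.

A *band of width $w$* in such a diagram is a topological rectangle with the following properties.

1. It contains no crossing of a port edge.
2. Its top and bottom sides meet no curve of the diagram.
3. It is divided into *zones* by disjoint *cuts* running from top to bottom. Each cut, and each of the left and right sides, avoids the crossings and meets the curves transversally in at most $w$ points.

The *pattern* of a flow in a zone or band is the list of its statuses at the crossings there.

**Lemma 11** *Let $e(0)=0$ and $e(w)=96k+(2+e(w-1))^2$. Let $L\ge2$. Suppose a band of width $w$ in an $\mathcal S$-diagram has at most $L$ zones, and $\mathcal S$ has at most $L$ patterns in each zone. Then $\mathcal S$ has at most $L^{e(w)}$ patterns in the band.*

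**Proof:** We use induction on $w$. If $w=0$, no curve leaves the band. Two flows with different patterns would have a difference diagram with a crossing inside the band and the port crossings outside it. This contradicts Lemma 10.

Let $w\ge1$. For $f\in\mathcal S$, define the *left trace* in a zone as follows. Start at the topmost curve point on its left side, if there is one. Follow the curve into the zone, smoothing each crossing met according to $f$, until the boundary of the zone is reached. The *record* of the trace is the sequence of statuses met. The record determines the trace, and each zone has at most $L$ left records. Right traces and their records are defined symmetrically.

*Counting the records.* Order the left records of a zone lexicographically. When the trace arrives at a crossing, use the increasing order of statuses if the angle on its left hand is positive for the reference direction. Otherwise use the decreasing order.

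Suppose $f$ and $f'$ have different left records in a zone. Their traces agree up to the first crossing at which the statuses differ. By the choice of order, $f'$ has the larger record exactly when the left-hand angle at this crossing is positive in the difference diagram.

Draw a path from the top of the band to this angle. It runs just inside the left side of the zone, and then along the left of the common part of the traces. This path meets no curve of the difference diagram, and the paths in different zones are disjoint.

Together with the top of the band, these paths form a comb inside one region. That region is a disc, because the diagram is connected. The teeth of the comb therefore reach its boundary in the cyclic order given by the zones. By Lemma 10, there are no $16k$ zones in which, from left to right, $f$ and $f'$ alternately have the larger record.

Encode the left records of $f$ by the set of pairs $(Z,q)$ such that its record in zone $Z$ has rank at least $q$. The ground set has at most $L^2$ elements.

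No set of $16k$ pairs is *shattered*, that is, met by these sets in all possible ways. Indeed, shattered pairs must belong to distinct zones. Two flows that realize $1010\ldots$ and $0101\ldots$ on them would give the alternation just excluded.

The Sauer–Shelah lemma [Sau72] says that a family on $g$ elements that shatters no set of size $q$ has at most $\sum_{i<q}\binom gi$ members. Hence there are at most $(L^2+1)^{16k}\le L^{48k}$ lists of left records. The same bound holds for right records.

*Narrowing the band.* Fix all left and right records, in one of at most $L^{96k}$ ways. Restrict $\mathcal S$ accordingly, and smooth all crossings on the traces. Call a zone *straight* if its left trace ends at the topmost curve point of its right side.

In a maximal run of straight zones, the traces join into one curve without crossings. The part just above this curve is a band of width 0. The part just below it is a band of width $w-1$. By induction, the run has at most $L^{e(w-1)}$ patterns.

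Every other zone contains a cut that meets at most $w-1$ curve points. This is clear if its left or right side meets no curve.

Otherwise, one of its two traces returns to the side on which it started. To see this, suppose the left trace does not. It then ends on the right side, below the topmost point, and it blocks the right trace from reaching the left side.

Start a cut at the top, go around the outside of the returning trace, and continue down next to the side on which that trace started. This cut meets at most $w-2$ curve points.

Divide the band along these new cuts. Each resulting portion lies within at most two old zones and one straight run. It therefore has at most $L'=L^{2+e(w-1)}$ patterns.

The portions between the first and last new cuts, if any, are the zones of a band of width $w-1$. There are at most two other portions. By induction, the whole band has at most $(L')^{2+e(w-1)}$ patterns. Multiplying by $L^{96k}$ proves the lemma. ■

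**Theorem 12** *For fixed $k$, every problem $\Pi_{ij}$ has polynomially many corners.*

**Proof:** Draw a cut through the $k$ vertices of each column, passing to the left of its vertical edges. It meets $2k$ links. These cuts define a band of width $2k$ that contains all ordinary crossings.

Each zone has $2k-1$ edges, and hence at most $L=(2n)^{2k}$ patterns. A corner flow is determined by its statuses, so Lemma 11 gives at most $L^{e(2k)}$ corners. ■

### 5.4 The algorithm

**Grid-flow algorithm:**

**Step 1:** Regard each edge as a problem whose port vector is its flow. Its table is read from its breakpoints. Combine $2k-1$ such tables by Lemma 1 to obtain the table of each $\Pi_{i,i+1}$.

**Step 2:** Combine adjacent ranges of columns along a balanced binary tree. For $i<l<j$, divide $\Pi_{ij}$ into $\Pi_{il}$ and $\Pi_{lj}$, with the constraint that their port supplies cancel on column $l$. This single division is complete, so Lemma 1 applies.

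**Step 3:** Apply Lemma 1 once more to the whole grid, with the constraint that all port supplies vanish.

There are $O(\log n)$ rounds, and all tables have polynomial size by Theorem 12.

**Theorem 13 (Complexity)** *Fix $k$. In a grid with $k$ rows, prescribed net outflows, and convex piecewise linear edge costs on bounded intervals, a minimum cost flow can be found in $O(\log^2n)$ steps with polynomially many processors. For integer data the problem is in NC.*

The degree of this polynomial is doubly exponential in $k$.

For balanced rectilinear transportation on $k$ horizontal lines, draw a vertical line through every point. Give each grid edge the cost $|f|$ times its length, on the interval $[-U,U]$, where $U$ exceeds the total supply. Distances in this grid are rectilinear distances. The perturbed optimal flow is supported on a forest, and the shipments are recovered as in Section 4.1.
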